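# PROGRAMMING UNDER UNCERTAINTY: APPROXIMATING THE MULTI-STAGE SOLUTION SET IN FIXED STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that the feasible first decisions of a multi-stage linear program with independent random right-hand sides form a polyhedron. We show how to compute with this set in polynomial time when the state dimension is fixed, at the price of a small enlargement of the uncertainty. The data are rational, the matrices are not random, the blocks linking consecutive stages have rank at most $m$, and each of the $N$ stages has finitely many listed outcomes, independent or Markov. In the enlarged problem, each right-hand side may be moved by a fraction $\varepsilon$ of its own spread. In time $(mN/\varepsilon)^{O(m)}$ times a polynomial in the input length, our algorithm either returns an exactly feasible policy for the given problem or finds that the enlarged problem is infeasible. If the objective is bounded below, the cost of this policy is, to any prescribed number of digits, at most the optimal value of the enlarged problem with weight $\varepsilon$ on its worst case. No complete recourse, boundedness or Lipschitz assumption is made. For independent outcomes and fixed $m$, we obtain a fully polynomial approximation scheme for the largest tolerable scale of the uncertainty. A similar guarantee holds for a joint chance constraint when each stage after the first has at most $m$ equations. Under the exponential time hypothesis, the exponent $O(m)$ in the main result cannot be replaced by $o(m)$.

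## 1. Introduction.

We study the following problem:

$$\text{(1)}\qquad \text{Minimize } c^1x^1+E\{\min c^2x^2+E[\cdots+E(\min c^Nx^N)\cdots]\}\ \text{ subject to}$$

$$W_1x^1=\xi^1,$$

$$T_tx^{t-1}+W_tx^t=\xi^t,\qquad t=2,\dots,N,$$

$$x^1\ge0,\ \dots,\ x^N\ge0 .$$

The vector $\xi^1$ is known at the outset. Each later $\xi^t$ is revealed just before $x^t$ is chosen, and the equations must hold for every possible sequence of outcomes. A rule for choosing the decisions in this way is a *policy*. The *solution set* $K$ consists of the first decisions of all policies.

The matrices are not random, all data are rational, and $L$ is the binary length of the input. The *state dimension* is an integer $m\ge1$ with $\operatorname{rank}T_t\le m$ for all $t$. The numbers of variables and equations are otherwise unrestricted. We put $T_1=0$ and $T_{N+1}=0$.

Stage $t$ has a finite list $J_t$ of outcomes, with right-hand sides $\xi^t_j$. Both $J_1$ and a dummy list $J_0$ have one element. For each $i\in J_{t-1}$ we are given a nonempty finite list $P(i)$ of probability vectors on $J_t$. Outcome $j$ *follows* $i$ if $p_j>0$ for some $p\in P(i)$. The operator $E$ in (1) is

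$$E_if=\max_{p\in P(i)}\ \sum_{j:\,p_j>0}p_jf(j).$$

When each $P(i)$ has one element, (1) minimizes expected cost along a Markov chain; independent outcomes are a special case. When the $P(i)$ consist of unit vectors, it minimizes worst-case cost. In all cases $E_i$ is monotone, convex and positively homogeneous, and it commutes with the addition of constants.

Wets [19] showed, for independent outcomes, that the constraints induced by later stages are linear. His construction is repeated stage by stage and gives no polynomial bound on their number. Decomposition methods [18], [4] generate them as needed. The iteration bounds for such methods in [10] and [20] depend on Lipschitz constants or exact penalty parameters, which need not be polynomial in $L$. Polynomial algorithms are known when the horizon is fixed together with the dimensions [6], and approximation schemes are known for classes of problems with a scalar state [7], [8]. Affine policies are optimal in a scalar model [3], but in general they are not exact even with two stages [11]. We know of no earlier scheme, polynomial in $L$ and $1/\varepsilon$, that covers an arbitrary horizon and a fixed $m\ge2$ without assumptions on the recourse.

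Our algorithm is dynamic programming with convex interpolation, as in [14], on grids obtained by the simplex rounding of [12] and [2]. The idea of measuring a discretization against a slightly more disturbed system is familiar in control theory [13], [15]. There the extra disturbance fills a neighborhood in the state space. Here it is confined to the stages and directions that are already uncertain, and it is proportional to that uncertainty. Deterministic equations receive no tolerance. The main step, Proposition 2, shows that this enlargement nevertheless pays for rounding every state coordinate at every stage, however badly the problem is conditioned.

All guarantees are relative to a slightly more uncertain problem. We do not decide exact feasibility, and we do not claim a relative error bound for the optimal value of (1).

Section 2 treats the solution set and §3 the objective. Independent outcomes are considered in §4 and chance constraints in §5. Section 6 shows that three restrictions in the main results are necessary. Standard facts on the complexity of linear programming and the size of basic solutions [16] are used freely.

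## 2. The solution set.

### 2.1. Definitions and notation.

Let $\Xi_t$ be the convex hull of the $\xi^t_j$, and let

$$D_t=\Xi_t-\Xi_t .$$

This polytope is symmetric about the origin, and $D_t=\{0\}$ when stage $t$ is deterministic. Throughout, $\varepsilon$ is the reciprocal of a positive integer. Only sequences of outcomes in which each term follows the preceding one are considered.

DEFINITION. An *$\varepsilon$-policy* assigns a vector $x^t(j;e)\ge0$ to each sequence of outcomes $j=(j_1,\dots,j_t)$ and each sequence of perturbations $e=(e^1,\dots,e^t)$ with $e^s\in\varepsilon D_s$, in such a way that

$$T_tx^{t-1}+W_tx^t=\xi^t_{j_t}+e^t .$$

The set of first decisions of $\varepsilon$-policies is denoted by $K(\varepsilon)$.

Clearly $K(\varepsilon)\subset K$. A *path* of an $\varepsilon$-policy is the vector $(x^1,\dots,x^N)$ that it produces from one complete pair $(j;e)$.

Two costs are attached to an $\varepsilon$-policy. The first ignores perturbations. Put $\mu_N=0$ and

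$$\mu_{t-1}(j_1,\dots,j_{t-1})=E_{j_{t-1}}\bigl[c^tx^t(j;0)+\mu_t(j)\bigr].$$

Then $\mu=\mu_0$ is the objective of (1). For the second, let $\omega_t(j;e)$ be the supremum of $\sum_{s>t}c^sx^s$ over all continuations of $(j;e)$. Then $\omega=\omega_0$ is the worst cost of a path. We use $\mu$ and $\omega$ in the same way for ordinary policies. The value of the enlarged problem is

$$\text{(2)}\qquad z(\varepsilon)=\inf\{(1-\varepsilon)\mu+\varepsilon\omega\},$$

the infimum being over all $\varepsilon$-policies. It is $+\infty$ if there are none.

For $y=(y^1,\dots,y^N)$, write $cy=\sum c^ty^t$ and $(Ay)^t=T_ty^{t-1}+W_ty^t$. We assume that

$$\text{(3)}\qquad y\ge0\ \text{ and }\ Ay=0\quad\text{imply}\quad cy\ge0 .$$

If (3) fails, problem (1) is infeasible or unbounded. Questions of feasibility are covered by taking $c=0$.

### 2.2. Plans.

DEFINITION. A *plan* is a point of

$$X=\{y\ge0\mid (Ay)^t\in\Xi_t+D_t,\ t=1,\dots,N\}.$$

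Every path of an $\varepsilon$-policy is a plan. If $X$ is empty, there is no policy, so we suppose that it is not. A plan has to meet only one sequence of right-hand sides. For this reason $X$ has a short description: a point of $\Xi_t+D_t$ is specified by three probability vectors on $J_t$, and $X$ is the projection of a linear system of polynomial size.

By (3), the number $z_*=\min_Xcy$ is finite. For a rational $C\ge z_*$, let $X_C=\{y\in X\mid cy\le C\}$.

LEMMA 1. *One can compute, in time polynomial in $L$ and the length of $C$, an integer $M$ with the following property. There is an affine map $\varphi$ from $X_C$ into*

$$Y=\{y\in X_C\mid \text{every coordinate of } y \text{ is at most } M\}$$

*which preserves $Ay$ and $cy$, and for which the first $t$ stages of $\varphi(y)$ depend only on the first $t$ stages of $y$.*

*Proof.* By (3), the recession cone of $X_C$ is $R=\{y\ge0\mid Ay=0,\ cy=0\}$. Let $I$ be the set of coordinates that do not vanish identically on $R$. There is $\hat y\in R$ of polynomial size whose coordinates in $I$ are all at least 1. The linear span of $R$ is therefore

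$$V=\{y\mid Ay=0,\ cy=0,\ y_k=0\text{ for }k\notin I\}.$$

Order the coordinates by stage. Let $u_1,\dots,u_r$ be the reduced echelon basis of $V$, with leading positions $k_1,\dots,k_r$, and put $\Pi y=y-\sum_ay_{k_a}u_a$. Then $\Pi$ vanishes on $V$, and $y-\Pi y\in V$. Since $u_a$ is zero before position $k_a$, the matrix of $\Pi$ is lower triangular.

Every $y\in X_C$ is the sum of a point of $R$ and a convex combination of projected basic solutions, which have polynomial size. Hence the coordinates of $\Pi y$ are bounded in absolute value on $X_C$ by a computable integer $M_0$ of polynomial length.

Put $\varphi(y)=\Pi y+M_0\hat y$. Its coordinates outside $I$ are those of $y$, and its coordinates in $I$ are nonnegative. Also $\varphi(y)-y\in V$, so $Ay$ and $cy$ are preserved. Any integer $M\ge M_0(1+\max_k\hat y_k)$ will do. ∎

Applying $\varphi$ to every path turns an $\varepsilon$-policy with $\omega\le C$ into an $\varepsilon$-policy with the same costs whose paths lie in the polytope $Y$. The lemma also shows that $\min_Ycy=z_*$, and that $Y=X_C$ when $X_C$ is bounded, since then $\varphi$ is the identity.

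### 2.3. The grids.

LEMMA 2 [12], [2]. *Let $Y$ be a nonempty polytope, given as the projection of a bounded rational linear system. Let $F$ be a rational linear map and $d=\dim F(Y)$. In polynomial time one can find $y_0,\dots,y_d\in Y$ such that every point of $F(Y)$ has a unique expression*

$$Fy_0+\sum_{k=1}^da_kF(y_k-y_0),$$

*and its coefficients satisfy $|a_k|\le2$.*

*Proof.* Start from a projected basic solution $y_0$. Maximize and minimize over $F(Y)$ a basis of the linear forms that are constant on the images found so far. This either gives a new affinely independent image or shows that there is none.

When $d+1$ points have been found, maximize each $\pm a_k$ over $F(Y)$. If a value exceeds 2, replace $y_k$ by an optimal projected basic solution. The volume of the image simplex then more than doubles. All the points used have polynomial size, so only polynomially many replacements occur. ∎

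We call the $a_k$ *coordinates*. For $h\in\Re^d$ put

$$\text{(4)}\qquad \ell(h)=\frac{y_0+\cdots+y_d}{d+1}+\sum_{k=1}^dh_k(y_k-y_0).$$

The coordinates of $F\ell(h)$ are those of $F\ell(0)$ plus $h$. Suppose $d\le m$, and call $h$ *small* if $|h_k|\le1/(m(m+1))$ for all $k$. For small $h$, (4) is a convex combination of $y_0,\dots,y_d$, and so $\ell(h)\in Y$.

For each $t$, apply Lemma 2 to the polytope $Y$ of Lemma 1 and the map $y\mapsto T_{t+1}y^t$. Denote the image by $O_t$ and the map (4) by $\ell_t$. The dimension of $O_t$ is at most $m$. Let

$$q=6m(m+1)N/\varepsilon^2,$$

and let $G_t$ consist of the points in the affine hull of $O_t$ whose coordinates are multiples of $1/q$ in $[-2,2]$. Thus $|G_t|\le(4q+1)^m$. Every point of $O_t$ is a convex combination of points of $G_t$ whose coordinates differ from its own by at most $1/q$. We have $G_N=\{0\}$, and we put $G_0=\{0\}$.

### 2.4. Induced constraints.

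Set $v_N(j,0)=0$. For $t=N,\dots,1$, $j\in J_t$ and $g\in G_{t-1}$, let $f_t(j,g)$ be the value of the linear program

$$\text{(5)}\qquad\text{Minimize } c^tx+\sum_{g'}\lambda_{g'}v_t(j,g')\ \text{ subject to}$$

$$g+W_tx=\xi^t_j,\qquad T_{t+1}x=\sum_{g'}\lambda_{g'}g',\qquad\sum_{g'}\lambda_{g'}=1,\qquad x\ge0,\quad\lambda\ge0 .$$

Here $g'$ runs over the points of $G_t$ with $v_t(j,g')<\infty$. The value is $+\infty$ when (5) is infeasible, and by (3) it is never $-\infty$. Put

$$v_{t-1}(i,g)=E_if_t(\cdot,g).$$

The recursion ends with a single number $v_0$.

PROPOSITION 1. *The recursion takes time $(mN/\varepsilon)^{O(m)}$ times a polynomial in $L$ and the length of $C$. If $v_0<\infty$, it yields a policy for (1) with $\mu\le v_0$.*

*Proof.* For each feasible program (5), store an optimal basic solution $x^t(j,g)$, $\lambda^t(j,g)$. Its size is bounded in terms of the constraints alone, and their coefficients do not involve the numbers $v_t$. A common denominator for the values $v_{t-1}$ is obtained from one for $v_t$ by multiplying by the denominators of the data and of the solutions stored at stage $t$. Lengths therefore grow additively with the number of stages. This gives the time bound.

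The policy carries a probability vector $\sigma^t$ on $G_t$, starting from the unit mass on $G_0$. On observing $j$ at stage $t$, it sets

$$x^t=\sum_g\sigma^{t-1}_g\,x^t(j,g),\qquad\sigma^t=\sum_g\sigma^{t-1}_g\,\lambda^t(j,g).$$

By induction, $\sigma^t$ is supported where $v_t(j_t,\cdot)$ is finite, and its mean is $T_{t+1}x^t$. Hence the required solutions exist and the equations of (1) hold exactly. Convexity of $E_i$ gives

$$E_i\Bigl[c^tx^t+\sum_{g'}\sigma^t_{g'}v_t(j,g')\Bigr]\le\sum_g\sigma^{t-1}_gv_{t-1}(i,g),$$

and $\mu\le v_0$ follows by backward induction. ∎

Thus the linear conditions

$$\text{(6)}\qquad T_{t+1}x^t\in\operatorname{conv}\{g\in G_t\mid v_t(j_t,g)<\infty\}$$

can serve as induced constraints. A decision that satisfies them can be followed, whatever the next outcome, by another that does. We must now show that they do not exclude too much. Put

$$\theta=\varepsilon^2/6,\qquad\alpha=1-\varepsilon,\qquad\beta=\varepsilon-2\theta .$$

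Then $\alpha+\beta+2\theta=1$ and $4\theta\le\beta\varepsilon$.

PROPOSITION 2. *For every $\varepsilon$-policy whose paths lie in $Y$,*

$$v_0\le\alpha\mu+\beta\omega+\theta(z_*+C).$$

*Proof.* We mix three things: the policy run without perturbations, a second copy of the policy, and a reserve of plans. One plan in the reserve absorbs the rounding at each stage. The reserve pays no attention to the actual outcomes, and the perturbations of the second copy correct the resulting discrepancy.

Fix $y^*\in Y$ with $cy^*=z_*$. A *configuration* at stage $t$ consists of outcomes $j=(j_1,\dots,j_t)$, perturbations $e=(e^1,\dots,e^t)$, and small vectors $h_1,\dots,h_t$. Put $h_s=0$ for $s>t$, and define

$$u=\theta y^*+\frac\theta N\sum_{s=1}^N\ell_s(h_s)\ \in\ 2\theta Y,$$

$$\chi=T_{t+1}\bigl[\alpha x^t(j;0)+\beta x^t(j;e)+u^t\bigr],$$

$$\Phi=\alpha\mu_t(j)+\beta\omega_t(j;e)+\sum_{s>t}c^su^s .$$

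For $t=0$ we take $\chi=0$. We claim that, for every configuration,

$$\text{(7)}\qquad\chi\in G_t\quad\text{implies}\quad v_t(j_t,\chi)\le\Phi .$$

For $t=N$ both sides are zero. Suppose (7) holds at stage $t$. Take a configuration at stage $t-1$, with reserve $u$ and with $\chi=g\in G_{t-1}$. Let $j_t$ follow $j_{t-1}$, and write $\xi=\xi^t_{j_t}$.

We have $(Au)^t=2\theta\zeta$ for some $\zeta\in\Xi_t+D_t$. Since $\xi-\zeta\in2D_t$ and $4\theta\le\beta\varepsilon$, the vector

$$e^t=\frac{2\theta}\beta(\xi-\zeta)$$

belongs to $\varepsilon D_t$. Append $j_t$ and $e^t$ to the sequences $j$ and $e$, and let

$$\text{(8)}\qquad x=\alpha x^t(j;0)+\beta x^t(j;e)+u^t\ \ge0 .$$

Then

$$g+W_tx=\alpha\xi+\beta(\xi+e^t)+2\theta\zeta=\xi .$$

The vector $x$ is the stage $t$ part of a convex combination of points of $Y$, so $T_{t+1}x\in O_t$. Write $T_{t+1}x=\sum\lambda_{g'}g'$ as a convex combination of grid points whose coordinates are within $1/q$ of its own. For each such $g'$, let $h(g')$ be $N/\theta$ times the vector of coordinate differences between $g'$ and $T_{t+1}x$. This vector is small, because $N/(\theta q)=1/(m(m+1))$. Moreover $\sum\lambda_{g'}h(g')=0$.

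Taking $h_t=h(g')$ gives a configuration at stage $t$ whose reserve is

$$u+\frac\theta N\bigl[\ell_t(h(g'))-\ell_t(0)\bigr],$$

and whose vector $\chi$ is exactly $g'$. By (7), $v_t(j_t,g')$ is finite, so $(x,\lambda)$ is feasible in (5). Since $\ell_t$ is affine, the $\lambda$-average of the new reserves is $u$. Averaging (7) gives

$$f_t(j_t,g)\le\alpha\bigl[c^tx^t(j;0)+\mu_t(j)\bigr]+\beta\bigl[c^tx^t(j;e)+\omega_t(j;e)\bigr]+\sum_{s\ge t}c^su^s .$$

The second bracket is at most the value of $\omega_{t-1}$ at the original configuration. Neither this bound nor the last sum depends on $j_t$. Applying $E_{j_{t-1}}$ proves (7) at stage $t-1$.

At stage 0, (7) reads $v_0\le\alpha\mu+\beta\omega+cu$, and $cu\le\theta(z_*+C)$. ∎

### 2.5. The solution set.

THEOREM 1. *Consider problem (1) with state dimension $m$.*

(a) *Given a rational $x^1$, counted as part of the input, one can, in time $(mN/\varepsilon)^{O(m)}L^{O(1)}$, either construct a policy beginning with $x^1$ or establish that $x^1\notin K(\varepsilon)$.*

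(b) *Suppose that $m$ is fixed and that $X$ is nonempty and bounded. In time polynomial in $L$ and $1/\varepsilon$, one can compute a point $\bar x$ and a system of linear constraints in $x^1$ alone whose solution set $K'$ satisfies*

$$\Bigl(1-\frac{\varepsilon^2}3\Bigr)K(\varepsilon)+\frac{\varepsilon^2}3\,\bar x\ \subset\ K'\ \subset\ K .$$

*Proof.* Take $c=0$ and $C=0$. For (a), add first-stage equations that fix $x^1$; this does not change $m$. If $x^1\in K(\varepsilon)$, then $v_0<\infty$ by Lemma 1 and Proposition 2. Whenever $v_0<\infty$, Proposition 1 supplies the policy.

For (b) we have $Y=X$. Define $K'$ by the first-stage constraints and condition (6) for $t=1$. In fixed dimension, the inequalities of the convex hull of a finite set can be listed in polynomial time. The policy of Proposition 1 can be started from any point of $K'$, so $K'\subset K$.

Let $u$ be the reserve at stage 0, which does not depend on the policy, and put $\bar x=u^1/(2\theta)$. If $x^1\in K(\varepsilon)$, the decision (8) for $t=1$ is $(1-2\theta)x^1+2\theta\bar x$. It was shown to be feasible in (5), so it lies in $K'$. ∎

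## 3. The equivalent convex program.

For $t=1$, program (5) is an explicit substitute for the equivalent convex program of [19]. Each of its feasible points begins a policy, and its objective bounds the cost of that policy. It remains to choose the ceiling $C$.

THEOREM 2. *Consider problem (1) with state dimension $m$, assume (3), and let $\eta=2^{-r}$ for a positive integer $r$. In time*

$$(mN/\varepsilon)^{O(m)}(L+r)^{O(1)}$$

*one can either establish that no $\varepsilon$-policy exists, or construct a policy for (1) and a number $v$ such that*

$$\mu\le v\le z(\varepsilon)+\eta .$$

*Proof.* Apply Lemma 1 with the objective and the ceiling replaced by zero. This gives a number $B\ge z_*$ of polynomial length such that, if any $\varepsilon$-policy exists, then one exists with $\omega\le B$. In (2) we may therefore restrict attention to $\varepsilon$-policies with $(1-\varepsilon)\mu+\varepsilon\omega\le B$. Since $\mu\ge z_*$, these satisfy

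$$\omega-z_*\le(B-z_*)/\varepsilon .$$

Run the recursion with the ceilings $C_k=z_*+2^k\eta$ for $k=0,1,\dots$, up to the first $k$ with $2^k\eta\ge(B-z_*)/\varepsilon$. Let $v$ be the smallest value of $v_0$ obtained. If $v$ is finite, return it with the corresponding policy. Otherwise report that no $\varepsilon$-policy exists.

Take any $\varepsilon$-policy in the restricted class, and let $k$ be the least index with $C_k\ge\omega$. If $k>0$, then $C_k-z_*<2(\omega-z_*)$. If $k=0$, then $C_k-z_*=\eta$. In both cases

$$z_*+C_k\le2\omega+\eta .$$

By Lemma 1 and Proposition 2,

$$v\le\alpha\mu+(\beta+2\theta)\omega+\theta\eta\le(1-\varepsilon)\mu+\varepsilon\omega+\eta .$$

This justifies the negative report, and taking the infimum proves the bound. ∎

In the worst-case version of (1), the policy found costs at most $\eta$ more than the optimal worst-case cost of the enlarged problem. If only the first decision has a cost, it gives $x^1\in K$ with $c^1x^1\le\inf_{K(\varepsilon)}c^1x+\eta$.

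If the problem tolerates some enlargement, then $z(\varepsilon)$ approaches the optimal value of (1) at a linear rate.

PROPOSITION 3. *Let $z$ be the optimal value of (1). Suppose that an optimal policy and some $\varepsilon_0$-policy both have worst cost at most $\Omega$. Then, for $\varepsilon\le\varepsilon_0\le1$,*

$$z\le z(\varepsilon)\le z+\frac{2\varepsilon}{\varepsilon_0}(\Omega-z).$$

*Proof.* The first inequality follows from $z\le\mu\le\omega$. Let $x^*$ and $x^\circ$ be the two policies, and let $\lambda=\varepsilon/\varepsilon_0$. Then $(1-\lambda)x^*(j)+\lambda x^\circ(j;e/\lambda)$ is an $\varepsilon$-policy with $\mu\le z+\lambda(\Omega-z)$ and $\omega\le\Omega$. Hence $z(\varepsilon)\le z+(\lambda+\varepsilon)(\Omega-z)$. ∎

## 4. Independent right-hand sides.

A feasible problem may have no $\varepsilon$-policy at all. For independent outcomes there is a statement that covers this case too. Suppose that every outcome in $J_t$ follows every outcome in $J_{t-1}$. Let $k=\max_t|J_t|$, and let $b^t$ be the arithmetic mean of the $\xi^t_j$. For $\rho\ge0$, denote by $\mathcal P(\rho)$ the problem with right-hand sides

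$$b^t+\rho(\xi^t_j-b^t).$$

Thus $\mathcal P(1)$ is (1).

A policy for (1) extends to arbitrary right-hand sides $\zeta^t\in\Xi_t$. Write each $\zeta^t$ as a convex combination of the outcomes, and average the decisions with the product weights. The extension is nonanticipative and has the same worst cost. By the same argument, feasibility of $\mathcal P(\rho)$ implies feasibility for all smaller nonnegative $\rho$.

COROLLARY 1. *Assume (3), and let $\gamma\le1/2$ be the reciprocal of an integer. If (1) is feasible, one can construct, in time $(mNk/\gamma)^{O(m)}(L+r)^{O(1)}$, a policy for $\mathcal P(1-\gamma)$ of cost at most*

$$\inf\{(1-2\gamma)\mu+2\gamma\omega\}+2^{-r},$$

*where the infimum is over the policies of (1).*

*Proof.* The vector $-(\xi^t_j-b^t)$ is the sum of the other vectors $\xi^t_{j'}-b^t$. Hence $D_t\subset k(\Xi_t-b^t)$. Put $\varepsilon=\gamma/k$. A perturbation $e^t$ of $\mathcal P(1-\gamma)$ lies in $\varepsilon(1-\gamma)D_t$, and so $b^t+e^t/\gamma\in\Xi_t$.

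Let $x$ be a policy for (1), and let $\tilde x$ be its extension. Then

$$(1-\gamma)\,x(j)+\gamma\,\tilde x(b+e/\gamma)$$

is an $\varepsilon$-policy for $\mathcal P(1-\gamma)$. Its two costs are at most $(1-\gamma)\mu+\gamma\omega$ and $\omega$. Apply Theorem 2, using $(1-\varepsilon)(1-\gamma)\ge1-2\gamma$ and $\mu\le\omega$. ∎

Suppose that $\mathcal P(0)$ is feasible, and let

$$\rho^*=\sup\{\rho\mid\mathcal P(\rho)\text{ is feasible}\}.$$

This is a multi-stage form of the flexibility index of [17].

THEOREM 3. *For independent outcomes and fixed $m$, there is a fully polynomial approximation scheme for $\rho^*$. It recognizes the cases $\rho^*=0$ and $\rho^*=\infty$. Otherwise, in time polynomial in $L$ and $1/\gamma$, it returns a number $\hat\rho$ with $(1-2\gamma)\rho^*\le\hat\rho\le\rho^*$, together with a policy for $\mathcal P(\hat\rho)$.*

*Proof.* Let $\rho_t$ be the supremum of the feasible $\rho$ when only stage $t$ is random and every other right-hand side is $b^s$. It is the value of a linear program of polynomial size. Put $\bar\rho=\min_t\rho_t$. The extension above shows that $\rho^*\le\bar\rho$. Averaging $N$ policies, each of which reacts to one stage, shows that $\rho^*\ge\bar\rho/N$. This settles the cases $0$ and $\infty$.

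In the remaining case, take $c=0$ and run the algorithm of Corollary 1 on $\mathcal P(\rho)$ for $\rho=\bar\rho(1-\gamma)^i$, $i=0,1,\dots$, until it returns a policy. This takes $O(\gamma^{-1}\log2N)$ trials. Let $\hat\rho=(1-\gamma)\rho$ for the last trial. The policy returned shows that $\hat\rho\le\rho^*$. Either $i=0$, or the problem of the preceding trial was infeasible. In both cases $\hat\rho\ge(1-\gamma)^2\rho^*$. ∎

## 5. Chance constraints.

We now allow the decision-maker to give up, and ask for the largest probability of completing all $N$ stages. This is the feasibility question for a dynamic joint chance constraint [1], and it is not a convex problem. In this section each $P(i)$ has one element $p(i,\cdot)$, and every stage after the first has at most $m$ equations.

A *partial $\varepsilon$-policy* consists of a set $\mathcal A$ of complete sequences of outcomes, together with decisions satisfying the definition of §2.1 for all initial segments of members of $\mathcal A$ and all perturbations. Let $p^*(\varepsilon)$ be the largest probability of such a set $\mathcal A$.

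THEOREM 4. *Under these assumptions one can construct, in time $(mN/\varepsilon)^{O(m)}L^{O(1)}$, a nonanticipative rule which satisfies all the constraints of (1) exactly with probability at least $p^*(\varepsilon)$.*

*Proof.* Take $c=0$ and $C=0$. By Lemma 1 we need only consider partial $\varepsilon$-policies with paths in $Y$. Put

$$B_t=\{W_t(y^t-\tilde y^t)\mid y,\tilde y\in Y\}.$$

If $p^*(\varepsilon)>0$, changing only the perturbation at stage $t$ along a member of $\mathcal A$ shows that

$$\text{(9)}\qquad\varepsilon D_t\subset B_t .$$

We test (9) by linear programming on the differences of the outcomes. If it fails, then $p^*(\varepsilon)=0$ and there is nothing to prove. Assume that it holds. The right-hand sides of two plans differ by a point of $3D_t$, so

$$\text{(10)}\qquad T_t(y^{t-1}-\tilde y^{t-1})\in3D_t+B_t\subset(4/\varepsilon)B_t\qquad(y,\tilde y\in Y).$$

*A finite game.* Put $\delta=\varepsilon^2/(72m(m+1)N)$. Let $Z_t$ be the image of $Y$ under $y\mapsto(W_ty^t,T_{t+1}y^t)$. Its dimension is at most $2m$. Divide its coordinate box from Lemma 2 into cells of side $\delta/(2m)$. For each cell meeting $Z_t$, choose a plan in $Y$ whose image lies in that cell. Let $S_t$ be the set of stage $t$ parts of these plans, and let $S_0=\{0\}$.

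Every $y\in Y$ then has an *approximant* in $S_t$ whose image differs from that of $y$ by a point of $\delta(Z_t-Z_t)$. The same construction gives a finite set $H_t\subset\varepsilon D_t$ with $\varepsilon D_t\subset H_t+\delta D_t$. All these sets have $(mN/\varepsilon)^{O(m)}$ elements.

Call $x'\in S_t$ a *reply* to $(x,j,e)\in S_{t-1}\times J_t\times H_t$ if

$$\text{(11)}\qquad\xi^t_j+e-T_tx-W_tx'\in(5\delta/\varepsilon)B_t .$$

Set $\pi_N=1$, and compute

$$\pi_{t-1}(i,x)=\sum_jp(i,j)\ \min_{e\in H_t}\ \max_{x'}\ \pi_t(j,x'),$$

where the maximum is over the replies and is zero if there are none. This can be done within the stated time.

By (10), the approximants of two consecutive decisions of a partial $\varepsilon$-policy satisfy (11). Backward induction shows that the value of $\pi_t$ at such an approximant is at least the conditional probability of $\mathcal A$. Hence $\pi_0\ge p^*(\varepsilon)$.

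*Exact decisions.* We play the game by best replies $x^t$, and remove the errors with a reserve. Let $\ell_t$ now be the map (4) for $y\mapsto W_ty^t$, whose image on $Y$ has dimension at most $m$. Put $\tau=\varepsilon/3$ and

$$u=\frac\tau N\sum_s\ell_s(h_s),$$

with all $h_s$ initially zero. At stage $t$ we choose $x^t$ and a small $h_t$, update $u$, and take the actual decision $(1-\tau)x^t+u^t$.

Suppose that $j$ is observed. Before the update, $(Au)^t=\tau\zeta$ with $\zeta\in\Xi_t+D_t$. The vector

$$e^*=\frac\tau{1-\tau}(\xi^t_j-\zeta)$$

lies in $\varepsilon D_t$. Choose $e\in H_t$ with $e^*-e\in\delta D_t$. If $(x^{t-1},j,e)$ has no reply, give up. Otherwise let $x^t$ be a best reply, and let $w$ be the left side of (11). Without an update of $u$, the left side of the stage $t$ equation would be

$$(1-\tau)(\xi^t_j+e-w)+\tau\zeta=\xi^t_j-(1-\tau)(w+e^*-e).$$

It therefore suffices to displace $W_t\ell_t(0)^t$ by $(N/\tau)(1-\tau)(w+e^*-e)$. By (9) and (11), this vector lies in $(18N\delta/\varepsilon^2)B_t$. The coordinates of two points of the image of $Y$ differ by at most 4. The required $h_t$ thus has entries of absolute value at most

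$$72N\delta/\varepsilon^2=1/(m(m+1)),$$

and it is small.

Consequently the actual decision is nonnegative and satisfies its equation exactly. The rule completes all stages whenever the game does, which has probability at least $\pi_0$. ∎

A ceiling on total cost can be included by carrying the running cost in one more equation per stage.

## 6. Limits of the results.

We finally show that the exponent must grow with $m$, that $1/\varepsilon$ cannot be replaced by its logarithm, and that the matrices must be fixed. Free variables below are differences of nonnegative ones.

PROPOSITION 4. *Under the exponential time hypothesis, no algorithm with the guarantee of Theorem 2 runs in time $f(m)(L/\varepsilon)^{o(m)}$ with $f$ computable. This holds even for $c=0$ and independent outcomes.*

*Proof.* We adapt the reduction for norm maximization in [9]. Under the hypothesis, the existence of a $k$-clique in a graph on $n$ vertices cannot be decided in time $f(k)n^{o(k)}$ [5]. Assign to vertex $i\in\{1,\dots,n\}$ the unit vector

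$$a_i=\frac{(n^2-i^2,\ 2ni)}{n^2+i^2}.$$

For $i\ne j$ we have $a_i\cdot a_j\le1-\kappa$, where $\kappa=1/(2n^2)$. Let $Z$ consist of the $(z_1,\dots,z_k)$ with $z_r\in\operatorname{conv}\{0,a_1,\dots,a_n\}$ and

$$z_r\cdot a_i+z_{r'}\cdot a_j\le2-\kappa$$

whenever $r<r'$ and the vertices $i,j$ are equal or nonadjacent. Let $\psi$ be the support function of $Z$. Then $\psi(a_{i_1},\dots,a_{i_k})=k$ if $i_1,\dots,i_k$ form a $k$-clique, and it is at most $k-\kappa$ otherwise.

Let $k$ stages reveal one vertex each and record its vector in a state $s\in\Re^{2k}$. Let the last stage require $\psi(s)\le k-\kappa/2$. By duality, this is the solvability of a linear system of polynomial size whose right-hand side is affine in $s$. Thus $m=2k$.

If there is a $k$-clique, there is no policy. If there is none, there is an $\varepsilon$-policy for $\varepsilon=\kappa/(4k)$, since the perturbations change $\psi$ by at most $2k\varepsilon$. The algorithm distinguishes these two cases. ∎

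PROPOSITION 5. *Computing the number $v$ of Theorem 2, with $\varepsilon$ and $\eta$ given in binary, is #P-hard even for $m=1$.*

*Proof.* We use the usual reduction from counting knapsack solutions; compare [7]. Let $a_1,\dots,a_n$ be positive integers with sum $a$. Let the state $s$ accumulate independent terms, each equal to $0$ or $a_t$ with probability $1/2$, and let the final cost be $\max(s-b,0)$ for an integer $b\ge0$.

The optimal value $\phi(b)$ is a multiple of $2^{-n}$, and

$$\phi(b)\le v\le\phi(b)+2a\varepsilon+\eta .$$

Hence $\phi(b)$ can be recovered with $\varepsilon$ and $\eta$ of polynomial length. Finally, $2^n(\phi(b)-\phi(b+1))$ is the number of subsets with sum greater than $b$. ∎

PROPOSITION 6. *If the matrices $T_t$ may be random, the guarantee of Theorem 1(a) cannot be achieved in polynomial time unless P = NP. This holds even for $m=3$ and $\varepsilon=1$.*

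*Proof.* Given positive integers $a_1,\dots,a_n$, start from the state $(w,s,r)=(1,0,0)$. According to independent signs $\sigma_t$, apply the linear maps

$$(w,s,r)\mapsto(w,\ s+\sigma_ta_tw,\ r+2\sigma_ta_ts+a_t^2w).$$

At the end $r=(\sum\sigma_ta_t)^2$. Require $r\ge1$. All right-hand sides are deterministic, so $K(\varepsilon)=K$. This set is nonempty exactly when the integers cannot be divided into two parts of equal sum. The existence of such a division is NP-complete. ∎

We do not know whether the horizon can be removed from the base of the exponential, that is, whether the guarantee of Theorem 2 can be achieved in time $f(m,\varepsilon)(L+r)^{O(1)}$.

## REFERENCES

[1] L. ANDRIEU, R. HENRION AND W. RÖMISCH, *A model for dynamic chance constraints in hydro power reservoir management*, European J. Oper. Res., 207 (2010), pp. 579–589.

[2] B. AWERBUCH AND R. KLEINBERG, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

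[3] D. BERTSIMAS, D. A. IANCU AND P. A. PARRILO, *Optimality of affine policies in multistage robust optimization*, Math. Oper. Res., 35 (2010), pp. 363–394.

[4] J. R. BIRGE, *Decomposition and partitioning methods for multistage stochastic linear programs*, Oper. Res., 33 (1985), pp. 989–1007.

[5] J. CHEN, X. HUANG, I. A. KANJ AND G. XIA, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.

[6] M. FORCIER, S. GAUBERT AND V. LECLÈRE, *Exact quantization of multistage stochastic linear problems*, SIAM J. Optim., 34 (2024), pp. 533–562.

[7] N. HALMAN, D. KLABJAN, M. MOSTAGIR, J. ORLIN AND D. SIMCHI-LEVI, *A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand*, Math. Oper. Res., 34 (2009), pp. 674–685.

[8] N. HALMAN AND G. NANNICINI, *Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states*, SIAM J. Optim., 29 (2019), pp. 1131–1163.

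[9] C. KNAUER, S. KÖNIG AND D. WERNER, *Fixed-parameter complexity and approximability of norm maximization*, Discrete Comput. Geom., 53 (2015), pp. 276–295.

[10] G. LAN, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022), pp. 717–754.

[11] V. LECLÈRE, *When is affine recourse universally exact in two-stage robust linear programs?*, arXiv:2612.13389, 2026.

[12] H. W. LENSTRA, JR., *Integer programming with a fixed number of variables*, Math. Oper. Res., 8 (1983), pp. 538–548.

[13] J. LIU, *Robust abstractions for control synthesis: completeness via robustness for linear-time properties*, Proc. 20th International Conference on Hybrid Systems: Computation and Control, 2017, pp. 101–110.

[14] A. PHILPOTT, V. DE MATOS AND E. FINARDI, *On solving multistage stochastic programs with coherent risk measures*, Oper. Res., 61 (2013), pp. 957–970.

[15] M. RUNGGER AND P. TABUADA, *Computing robust controlled invariant sets of linear systems*, IEEE Trans. Automat. Control, 62 (2017), pp. 3665–3670.

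[16] A. SCHRIJVER, *Theory of Linear and Integer Programming*, John Wiley, Chichester, 1986.

[17] R. E. SWANEY AND I. E. GROSSMANN, *An index for operational flexibility in chemical process design. Part I: Formulation and theory*, AIChE J., 31 (1985), pp. 621–630.

[18] R. VAN SLYKE AND R. WETS, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

[19] R. WETS, *Programming under uncertainty: The solution set*, SIAM J. Appl. Math., 14 (1966), pp. 1143–1151.

[20] S. ZHANG AND X. A. SUN, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), pp. 935–985.
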